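# Robust Dynamic Programming with Rarely Changing Transition Matrices

Claude

*Autonomous unpublished manuscript*

The robust dynamic programming theorem of Nilim and El Ghaoui solves an $N$-stage Markov decision problem with rectangular uncertainty by a recursion of $N$ steps. It yields a saddle point in which nature may replace the transition matrices at every stage. We study how much of this freedom, and how many of these steps, are needed.

For time-invariant costs and any $K\le N$, we give a recursion of $K$ steps. It produces deterministic policies for both players that change at most $K$ times at each state and form an approximate saddle point of the original game. The gap is zero when $K=N$. With $n$ states, the gap per stage is at most of order
$$\min\big\{K^{-1/2},\ n^{1/3}K^{-2/3},\ (Cn\log 2K)^{2n+4}K^{-1}\big\},$$
whatever the horizon, the actions, and the possibly nonconvex uncertainty sets.

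Together with an example, this shows that the first rate is the true worst case exactly when $n$ is at least of order $\sqrt K$. The last rate is optimal, up to its logarithmic factor, for each fixed $n\ge9$.

*Subject classifications:* dynamic programming: Markov, finite state; games: stochastic; probability: martingales.

## Notation

Vector inequalities are componentwise, and $\|\cdot\|$ is the maximum norm. For a compact set $\mathcal P\subset\mathbf R^n$, we write $\sigma_{\mathcal P}(v)=\max_{p\in\mathcal P}p^Tv$. The distance from a number $x$ to a finite set $Q$ is $\operatorname{dist}(x,Q)$. The letter $C$ stands for a positive absolute constant, which may differ between occurrences.

## 1. Introduction

Nilim and El Ghaoui (2005, Theorem 1) proved that a finite-horizon Markov decision process (MDP) with independently uncertain transition rows has no duality gap and is solved by backward recursion; see also Iyengar (2005). Their theorem assumes independence across time as well as across rows. They adopt it as a tractable substitute for the model in which the matrices are fixed, and justify the substitution for discounted costs and long horizons. That argument gives nothing without discounting.

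Independence across rows has since been relaxed (Wiesemann et al. 2013), and its necessity for dynamic programming has been characterized (Grand-Clément et al. 2024). Less is known about time. Fixed nonrectangular uncertainty is computationally hard (Li 2025), and duality for it is obtained by passing to priors (Li and Zhou 2026). Mannor et al. (2012) limit the number of departures from a nominal model, and Zouitine et al. (2024) limit the drift of a parameter.

Simple policies have also been studied. The average-cost results of Grand-Clément et al. (2023) concern a fixed instance as the horizon grows. Chatterjee and Ibsen-Jensen (2012) bound the memory of counter-based strategies. Li et al. (2021) show that stationary policies in a nominal MDP are optimal up to a factor $\exp(O(n\log n))$. We know of no published bound on the duality gap in terms of the number of changes that is uniform over horizons and uncertainty sets.

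Several of our tools have a history. The recursion is a discrete form of maturity randomization (Carr 1998, Bouchard et al. 2005). That its *values* converge at rate $K^{-1/2}$ is an estimate of the type proved by Crandall and Liggett (1971) and Kobayashi (1975); see Sorin and Vigeral (2016) for stochastic games. Our policies combine the extremal shift idea of Krasovskii and Subbotin (1988) with monotone selection (Topkis 1978).

The main new step is to get below $K^{-1/2}$. We reduce the error to the variation of a bounded martingale, a quantity studied by Mertens and Zamir (1977), with a penalty for straying from $n+1$ prescribed values. A polylogarithmic bound and the exponent $1/3$ are known for the related coin problem in branching programs (Brody and Verbin 2010, Steinberger 2013, Braverman et al. 2021). We prove the penalized versions that we need, using a pairwise-distance potential akin to that of Braverman et al. (2014).

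## 2. Problem Setup

### 2.1. Nominal Problem

The state set $\mathcal X$ has $n$ elements, the action set $\mathcal A$ is finite, and the stages are $t=0,\dots,N-1$. A controller policy $\pi\in\Pi$ specifies an action $\mathbf a_t(i)$ for each stage and state. A policy of nature $\tau$ specifies a next-state distribution $p_i^a(t)$ for each stage, state, and action. From the initial state $i_0$, the expected cost is
$$C_N(\pi,\tau)=\mathbf E\Big(\sum_{t=0}^{N-1}c(i_t,\mathbf a_t(i_t))+c_N(i_N)\Big).$$
The costs $c$ and $c_N$ are arbitrary real numbers. Discounting is covered by adding one absorbing state.

### 2.2. Robust Control Problems

Each row $p_i^a(t)$ must lie in a nonempty compact set $\mathcal P_i^a$ of probability vectors. Let $\mathcal T$ be the set of all such policies of nature. For $\Pi'\subseteq\Pi$ and $\mathcal T'\subseteq\mathcal T$, put
$$\phi_N(\Pi',\mathcal T')=\inf_{\Pi'}\sup_{\mathcal T'}C_N,\qquad \psi_N(\Pi',\mathcal T')=\sup_{\mathcal T'}\inf_{\Pi'}C_N .$$
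The robust Bellman operator is
$$(\mathcal Bv)(i)=\min_{a\in\mathcal A}\big(c(i,a)+\sigma_{\mathcal P_i^a}(v)\big).$$
It is monotone and commutes with the addition of constants, so it is nonexpansive. The theorem of Nilim and El Ghaoui states that $\phi_N(\Pi,\mathcal T)=\psi_N(\Pi,\mathcal T)=(\mathcal B^Nc_N)(i_0)$.

Let $\Pi_K$ consist of the policies for which, at each state $i$, the sequence $t\mapsto\mathbf a_t(i)$ changes at most $K$ times. Define $\mathcal T_K$ in the same way from the sequences $t\mapsto(p_i^a(t))_{a\in\mathcal A}$. Different states may switch at different dates.

Errors will be measured in units of
$$\omega=\max_i(\mathcal Bc_N-c_N)(i)-\min_i(\mathcal Bc_N-c_N)(i).$$
If $c_N=0$ and $0\le c\le c_{\max}$, then $\omega\le c_{\max}$.

### 2.3. Main Results and Outline

Section 3 constructs an approximate saddle point in $\Pi_K\times\mathcal T_K$ (Theorem 1) and bounds its gap by a scalar recursion. Section 4 estimates that recursion by duality. Section 5 gives the lower bounds (Theorem 2), and §6 says what remains open. A martingale lemma is proved in Appendix A.

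## 3. Finite-Horizon Problem with Few Switches

### 3.1. Robust Dynamic Programming in $K$ Steps

**Theorem 1 (Robust Dynamic Programming with $K$ Switches).** *Let $1\le K\le N$ and $\lambda=K/N$. The recursion*
$$u_0=c_N,\qquad u_k=\mathcal B\big((1-\lambda)u_k+\lambda u_{k-1}\big),\quad k=1,\dots,K, \tag{1}$$
*has a unique solution. It determines policies $\pi^*\in\Pi_K$ and $\tau^*\in\mathcal T_K$ such that, for every initial state,*
$$u_K(i_0)-\frac{\omega\rho}{2}\le\min_{\pi\in\Pi}C_N(\pi,\tau^*)\le\max_{\tau\in\mathcal T}C_N(\pi^*,\tau)\le u_K(i_0)+\frac{\omega\rho}{2}, \tag{2}$$
*where*
$$\rho\le\sqrt{N(N-K)/K}. \tag{3}$$
*If $K\le N/2$, then also*
$$\rho\le C\,n^{1/3}\,\frac{N}{K^{2/3}} \tag{4}$$
*and*
$$\rho\le (Cn\log 2K)^{2n+4}\,\frac NK. \tag{5}$$

For $K=N$, recursion (1) is the usual one, and (2) is perfect duality.

**Proof.** The switching dates will come from the following lemma.

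**Lemma 1.** *Let $h\ge1$, and let $Q_1,\dots,Q_K$ be finite subsets of $[-1,1]$ containing $-1$. For integers $s\ge0$, define $\Phi_0(s)=s$, $\Phi_k(0)=kh$, and*
$$\Phi_k(s+1)=\max_{q\in Q_k}\min\big\{\Phi_k(s)+q,\ \Phi_{k-1}(s)-(h-1)q\big\}. \tag{6}$$
*Then $e_k(s):=\Phi_{k-1}(s)-\Phi_k(s)$ is nondecreasing in $s$.*

To see this, put
$$\delta_k(s)=\Phi_k(s+1)-\Phi_k(s),\qquad g_k(e)=\max_{q\in Q_k}\min\{q,\ e-(h-1)q\}.$$
Both $g_k(e)$ and $e-g_k(e)$ are nondecreasing in $e$, and $g_k(-h)=-1$. Moreover,
$$\delta_k(s)=g_k(e_k(s)),\qquad e_k(s+1)=e_k(s)-g_k(e_k(s))+\delta_{k-1}(s).$$
Suppose that $\delta_{k-1}$ is nondecreasing and at least $-1$, as is true of $\delta_0$. Since $e_k(0)=-h$, the second identity gives $e_k(1)\ge e_k(0)$. By induction on $s$, it then gives $e_k(s+1)\ge e_k(s)$ for all $s$. By the first identity, $\delta_k$ is nondecreasing and at least $-1$. Induction on $k$ proves the lemma.

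*Step (a): Normalization.* Set $h=N/K$. The right side of (1) is a $(1-\lambda)$-contraction in $u_k$, which gives existence and uniqueness.

Adding $b$ to all running costs adds $khb$ to $u_k$ and $Nb$ to $C_N$. If $\omega=0$, we may therefore assume $\mathcal Bc_N=c_N$. The stationary policies that are greedy for $c_N$ then satisfy (2) with $\rho=0$. Otherwise, we shift and scale the costs so that $\omega=2$ and $\|\mathcal Bu_0-u_0\|\le1$.

Put $w_0=u_0$. For $k\ge1$, put $d_k=\lambda(u_k-u_{k-1})$ and
$$w_k=u_k-d_k=u_{k-1}+(h-1)d_k, \tag{7}$$
so that $u_k=\mathcal Bw_k$. Nonexpansiveness gives
$$\|u_1-u_0\|\le(1-\lambda)\|u_1-u_0\|+1,$$
$$\|u_{k+1}-u_k\|\le(1-\lambda)\|u_{k+1}-u_k\|+\lambda\|u_k-u_{k-1}\|.$$
Hence $\|d_k\|\le1$ and $\|u_k-u_0\|\le kh$.

*Step (b): The controller.* Apply Lemma 1 with $Q_k=\{-1\}\cup\{d_k(j):j\in\mathcal X\}$, and define
$$z_s(i)=\min_{0\le k\le K}\big(u_k(i)+\Phi_k(s)\big). \tag{8}$$
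Let $\kappa_s(i)$ be the largest minimizer. For $k'<k$, the difference $\Phi_k(s)-\Phi_{k'}(s)$ is nonincreasing in $s$. Thus $\kappa_s(i)$ is nondecreasing in $s$, and so changes at most $K$ times.

In state $i$ with $s+1$ stages left, let $k=\kappa_{s+1}(i)$. The policy $\pi^*$ uses an action $a$ attaining the minimum in $(\mathcal Bw_k)(i)$, fixed once for each pair $(i,k)$. Then $\pi^*\in\Pi_K$.

If $k\ge1$, then (6)–(8) give, for every state $j$,
$$z_s(j)-w_k(j)\le\min\big\{\Phi_k(s)+d_k(j),\ \Phi_{k-1}(s)-(h-1)d_k(j)\big\}\le\Phi_k(s+1).$$
Consequently,
$$c(i,a)+\sigma_{\mathcal P_i^a}(z_s)\le u_k(i)+\Phi_k(s+1)=z_{s+1}(i).$$
The last inequality also holds for $k=0$, because $z_s\le u_0+s$ and $\mathcal Bu_0\le u_0+1$. Since $z_0\ge c_N$, induction on $s$ yields
$$C_N(\pi^*,\tau)\le z_N(i_0)\le u_K(i_0)+\Phi_K(N)\qquad\text{for all }\tau\in\mathcal T.$$

*Step (c): Nature.* Let $\Phi^-$ solve (6) for the sets $\{-1\}\cup\{-d_k(j):j\in\mathcal X\}$, and define
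$$y_s(i)=\max_{0\le k\le K}\big(u_k(i)-\Phi^-_k(s)\big). \tag{9}$$
The largest maximizer is again nondecreasing in $s$. In state $i$ with $s+1$ stages left, let $k$ be the largest maximizer for $y_{s+1}(i)$. For each action $a$, the policy $\tau^*$ uses a row $p$ attaining $\sigma_{\mathcal P_i^a}(w_k)$, fixed once for each $(i,a,k)$. Then $\tau^*\in\mathcal T_K$.

For $k\ge1$, the computation of Step (b) gives $w_k-y_s\le\Phi_k^-(s+1)$. Therefore, for every action $a$,
$$c(i,a)+p^Ty_s\ge u_k(i)-\Phi_k^-(s+1)=y_{s+1}(i).$$
For $k=0$, this follows from $y_s\ge u_0-s$ and $\mathcal Bu_0\ge u_0-1$. Since $y_0\le c_N$, we obtain $C_N(\pi,\tau^*)\ge u_K(i_0)-\Phi_K^-(N)$ for all $\pi$.

The middle inequality in (2) is immediate. Thus (2) holds with $\rho=\max\{\Phi_K(N),\Phi_K^-(N)\}$.

*Step (d): The size of $\rho$.* Averaging the two terms of the minimum in (6) with weights $1-\lambda$ and $\lambda$ eliminates $q$:
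$$\Phi_k(s+1)\le(1-\lambda)\Phi_k(s)+\lambda\Phi_{k-1}(s).$$
Let $L_1,L_2,\dots$ be independent geometric variables on $\{1,2,\dots\}$ with mean $h$. The function $\mathbf E|s-L_1-\dots-L_k|$ satisfies this relation with equality and has the same boundary values as $\Phi$. Hence
$$\Phi_K(N)\le\mathbf E|N-L_1-\dots-L_K|\le\sqrt{Kh(h-1)}.$$
The same holds for $\Phi^-$, which proves (3). Bounds (4) and (5) use the additional fact that $|Q_k|\le n+1$, and are proved in §4. □

**Corollary 1.** *Let $\Pi_K\subseteq\Pi'\subseteq\Pi$ and $\mathcal T_K\subseteq\mathcal T'\subseteq\mathcal T$. Then $\phi_N(\Pi',\mathcal T')$, $\psi_N(\Pi',\mathcal T')$, and $\phi_N(\Pi,\mathcal T)$ differ pairwise by at most $\omega\rho$. The policy $\pi^*$ is $\omega\rho$-suboptimal against $\mathcal T'$.*

**Proof.** By weak duality, all three numbers lie between the two middle terms of (2). So does $\sup_{\tau\in\mathcal T'}C_N(\pi^*,\tau)$. □

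The class $\mathcal T'$ may couple the stages in any way. For instance, it may allow only $nK$ dates of change in all, or bound the total $\ell_1$ variation of each row by $2K$.

If the costs are constant on each of several time intervals, we apply the theorem backward, one interval at a time, and the errors add. Intervals of length one recover the theorem of Nilim and El Ghaoui for arbitrary time-dependent costs.

Some time invariance is necessary when $K$ is small. With one state and two actions whose costs alternate between $(0,1)$ and $(1,0)$, every policy in $\Pi_K$ loses at least $(N-K-1)/2$.

### 3.2. Complexity Analysis

By (7), step $k$ of (1) amounts to solving
$$w=\lambda u_{k-1}+(1-\lambda)\mathcal Bw. \tag{10}$$
This is a robust Bellman equation with discount factor $1-\lambda$ and the original uncertainty sets. For rational polytopes, such equations can be solved exactly in polynomial time, even with the discount factor in binary (Suilen and Pérez 2026).

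A gap of $\epsilon\omega N$, with $0<\epsilon\le1/2$, is reached with
$$K=O\big(\min\{\epsilon^{-2},\ n^{1/2}\epsilon^{-3/2}\}\big)$$
equations and switches. For fixed $n$, it is reached with $K=O(\epsilon^{-1}\log^{2n+4}(1/\epsilon))$. If the required number exceeds $N/2$, we take $K=N$.

The switching dates can be found without a pass through all $N$ stages. The function $g_k$ has at most $2n+2$ linear pieces, each of slope zero or one. By Lemma 1, $e_k(s)$ visits each piece during a single interval of values of $s$. On that interval, $\Phi_k$ is affine or is a translate of part of $\Phi_{k-1}$. Hence $\Phi_k$ has $O(nk)$ linear pieces. Bisection finds these intervals, and then the switching dates, in a number of arithmetic operations polynomial in $n$, $K$, and $\log N$.

### 3.3. Algorithm

*Step 1.* Normalize the costs as in Step (a) above, and set $u_0=w_0=c_N$.

*Step 2.* For $k=1,\dots,K$, solve (10) for $w_k$, set $u_k=\mathcal Bw_k$, and compute $\Phi_k$ and $\Phi_k^-$ from (6).

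*Step 3.* At each state, locate the dates at which the largest optimizers in (8) and (9) change. Between these dates, use actions and rows that are greedy for the selected $w_k$.

## 4. The Scalar Problem

Throughout this section, $h=N/K\ge2$, and $\Phi$ solves (6) with sets $Q_k$ of at most $r$ points. Taking $r=n+1$ in the bounds below gives (4) and (5).

### 4.1. The Dual Problem

**Lemma 2.** *On some countable probability space with filtration $(\mathcal F_j)$, there exist a martingale $M_0,\dots,M_K$ with values in $[-1,1]$ and adapted variables $\eta_1,\dots,\eta_K$ with the following properties. Each $\eta_j$ is independent of $\mathcal F_{j-1}$, has mean zero, and satisfies $\mathbf P(|\eta_j|>x)\le e^{2-x}$. Moreover,*
$$\Phi_K(N)\le h\,(\Gamma-D/2), \tag{11}$$
*where*
$$\Gamma=\sum_{j=1}^K\mathbf E\,\eta_j(M_j-M_{j-1}),\qquad D=\sum_{j=0}^{K-1}\mathbf E\operatorname{dist}(M_j,Q_{K-j}).$$

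**Proof.** Let $L$ be geometric on $\{1,2,\dots\}$ with mean $h$, and let $Y$ be $L$ plus an independent uniform sign. On $[-1,1]$, define $G_0=0$ and
$$R_k(x)=\max\big\{\mathbf E[G_{k-1}(f(Y))-Yf(Y)]:\ f:\mathbf Z\to[-1,1],\ \mathbf Ef(Y)=x\big\}.$$
Let $G_k$ be the least concave majorant of $R_k-(h-1)\operatorname{dist}(\cdot,Q_k)$.

By compactness of $[-1,1]^{\mathbf Z}$ and dominated convergence, the maximum is attained and $R_k$ is upper semicontinuous. It is also concave, hence continuous. Thus $G_k$ is continuous, and each value $G_k(x)$ is attained by a distribution on at most two points with mean $x$. Note that $G_k(-1)=kh$.

For real $s$, put $F_k(s)=\max_x(G_k(x)+xs)$. We show by induction on $k$ that $\Phi_k\le F_k$ on the nonnegative integers. The case $k=0$ is clear.

For $k\ge1$, let $H(s)=\mathbf EF_{k-1}(s-L)$. This function is convex and 1-Lipschitz. With $x_s=H(s+1)-H(s)$, the identity $H(s+1)=\lambda F_{k-1}(s)+(1-\lambda)H(s)$ reads
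$$F_{k-1}(s)=H(s+1)+(h-1)x_s. \tag{12}$$
Define
$$\widehat G(x)=\inf_{s\in\mathbf Z}\big(H(s)-xs\big),\qquad \widehat F(s)=\max_{|x|\le1}\big(\widehat G(x)+xs-(h-1)\operatorname{dist}(x,Q_k)\big).$$
We have $\widehat G(x)\ge G_{k-1}(x)-hx$. Hence $\widehat G$ is finite, concave, and continuous, and $\widehat F(0)\ge\widehat G(-1)\ge kh=\Phi_k(0)$.

Suppose that $\Phi_k(s)\le\widehat F(s)$ for an integer $s\ge0$, and let $q\in Q_k$. By convexity, the infimum defining $\widehat G(x_s)$ is attained at both $s$ and $s+1$. There are two cases.

- If $q\ge x_s$, then (12) gives
$$\Phi_{k-1}(s)-(h-1)q\le H(s+1)-(h-1)(q-x_s)\le\widehat F(s+1).$$
- If $q<x_s$, note that the concave function $\widehat G(x)+xs$ is maximal at $x_s$, and so is nondecreasing on $[-1,q]$. The penalty vanishes at $q$, so the maximum defining $\widehat F(s)$ is attained at some $x\ge q$. Thus
$$\Phi_k(s)+q\le\widehat F(s)+q\le\widehat F(s+1).$$

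By (6), $\Phi_k(s+1)\le\widehat F(s+1)$. Hence $\Phi_k\le\widehat F$.

To compare $\widehat F$ with $F_k$, observe that for real $s$,
$$\max_x\big(R_k(x)+xs\big)=\mathbf EF_{k-1}(s-Y)=\tfrac12\big(H(s-1)+H(s+1)\big).$$
By convexity, the right side is at least the linear interpolation of $H$ between the integers surrounding $s$. It is therefore at least $\widehat G(x)+xs$ for every $x$. Conjugate duality gives $R_k\ge\widehat G$, and so $F_k\ge\widehat F$. This completes the induction.

Now let $x^*$ attain $F_K(N)$, and draw $M_0$ from a distribution attaining $G_K(x^*)$. Given $M_{j-1}$, draw a fresh copy $Y_j$ of $Y$ and put $Z_j=f(Y_j)$, where $f$ attains $R_{K-j+1}(M_{j-1})$. For $j<K$, draw $M_j$ from a distribution with mean $Z_j$ attaining $G_{K-j}(Z_j)$. Finally, set $M_K=Z_K$. Let $\mathcal F_j$ record all draws up to $M_j$.

Then $M$ is a martingale with mean $x^*$, and
$$F_K(N)=Khx^*-\sum_{j=1}^K\mathbf E\,Y_jM_j-(h-1)D=h\Gamma-(h-1)D,$$
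where $\eta_j=1-Y_j/h$. Since $h\ge2$, this gives (11). The tail bound follows from $|1-Y/h|\le3/2+L/h$ and $\mathbf P(L>y)\le e^{-(y-1)/h}$. □

Both estimates of $\Gamma-D/2$ use one elementary inequality. If a random variable $Z$ has mean $x$, then for every $y$,
$$\mathbf E|Z-y|-|x-y|\ \ge\ \big(\mathbf E|Z-x|-2|x-y|\big)_+. \tag{13}$$
The left side is nonnegative by Jensen's inequality, and the rest is the triangle inequality.

### 4.2. The Cube-Root Bound

We prove that $\Gamma-D/2\le C(rK)^{1/3}$. With (11), this gives (4).

Write $\xi_j=M_j-M_{j-1}$. Let $\gamma_j$, $a_j$, and $b_j$ be the conditional expectations of $\eta_j\xi_j$, $|\xi_j|$, and $\xi_j^2$ given $\mathcal F_{j-1}$. Then $\Gamma=\sum_j\mathbf E\gamma_j$ and $\sum_j\mathbf Eb_j\le1$.

Let $M'$ be an independent copy of $M$. Since $\mathbf E|M_j-M_j'|\ge\mathbf E|M_j-M'_{j-1}|$, applying (13) and summing over $j$ gives
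$$\sum_{j=1}^K\mathbf E\big(a_j-2|M_{j-1}-M'_{j-1}|\big)_+\le\mathbf E|M_K-M_K'|\le2. \tag{14}$$

Set $\Lambda=(rK)^{1/3}$. Call step $j$ *critical* on the event
$$\gamma_j>\Lambda b_j\quad\text{and}\quad\gamma_j>\tfrac12\operatorname{dist}(M_{j-1},Q_{K-j+1}).$$
Noncritical steps contribute at most $\Lambda+D/2$ to $\Gamma$.

The sixth moment of $\eta_j$ is bounded, so Hölder's inequality gives $\gamma_j\le Cb_j^{1/2}$ and $\gamma_j\le Ca_j^{2/3}b_j^{1/6}$. At a critical step, it follows that
$$\gamma_j\le C_0/\Lambda,\qquad a_j\ge\gamma_j^{5/4}\Lambda^{1/4}/C_0$$
for an absolute constant $C_0$.

Fix an integer power of two $\theta\le C_0/\Lambda$, and put $\alpha=\theta^{5/4}\Lambda^{1/4}/C_0$. Note that $\alpha\le C\theta$. Let $E_j$ be the event that step $j$ is critical and $\theta<\gamma_j\le2\theta$. On $E_j$, we have $a_j\ge\alpha$, and $M_{j-1}$ is within $4\theta$ of $Q_{K-j+1}$.

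This neighborhood of $Q_{K-j+1}$ meets at most $Cr\theta/\alpha$ cells of a grid of mesh $\alpha/4$. By the Cauchy–Schwarz inequality, with probability at least $\mathbf P(E_j)^2\alpha/(Cr\theta)$, the event $E_j$ occurs and $M_{j-1},M'_{j-1}$ share a cell. On that event, the integrand in (14) is at least $\alpha/2$. Therefore
$$\sum_j\mathbf P(E_j)^2\le Cr\theta/\alpha^2 .$$
Applying Cauchy–Schwarz again, these events contribute to $\Gamma$ at most
$$2\theta\sum_j\mathbf P(E_j)\le C\sqrt{rK}\,\theta^{3/2}/\alpha\le C\sqrt{rK}\,(\theta/\Lambda)^{1/4}.$$
The sum over $\theta$ is geometric and is at most $C\sqrt{rK/\Lambda}=C\Lambda$. This proves (4). □

### 4.3. The Logarithmic Bound

Put $\ell=\lceil2\log_2K\rceil+1$, $f_0=1$, and $f_r=(26r\ell)^r$ for $r\ge1$. The next lemma is proved in Appendix A.

**Lemma 3.** *Let $(M_j)$ be a martingale with values in $[-1,1]$ on a countable probability space, and let $\zeta\le K$ be a stopping time. Let $(X_j)$ be adapted. Suppose that for each $j$, the variable $X_j$ takes at most $r$ values on the event $\{j<\zeta\}$. Then*
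$$\mathbf E\sum_{j<\zeta}|M_{j+1}-M_j|\le f_r\Big(\mathbf E|M_\zeta-M_0|+\mathbf E\sum_{j<\zeta}|M_j-X_j|\Big)+\frac{r\,\mathbf E\zeta}{K}.$$

A direct application would multiply $D$ by $f_r$, which the penalty in (11) cannot absorb. We therefore sample the martingale of Lemma 2 sparsely.

Let $b=\lfloor D\rfloor+1$. Some residue class of indices modulo $b$ contributes at most $D/b\le1$ to the sum defining $D$. Cut $[0,K]$ at the indices of this class. This gives at most $K$ blocks, each of length at most $b$.

Apply Lemma 3 to $M$ observed at these indices and at $K$, with $X_j$ a nearest point of the corresponding set $Q$. The initial block adds at most 2 to the variation, so
$$\sum_{\text{blocks }[t,t']}\mathbf E|M_{t'}-M_t|\le2+3f_r+r\le6f_r .$$

For a block $[t,t']$, put $S=\eta_{t+1}+\dots+\eta_{t'}$. By orthogonality of martingale increments, the block contributes $\mathbf E\,S(M_{t'}-M_t)$ to $\Gamma$.

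Since $\eta_j$ has mean zero, its tail bound gives $\mathbf Ee^{x\eta_j}\le e^{Cx^2}$ for $|x|\le1/2$. Hence $\mathbf E\exp(|S|/(2\sqrt b))\le C$. With $y=2\sqrt b\log K$, we obtain
$$\mathbf E\,S(M_{t'}-M_t)\le y\,\mathbf E|M_{t'}-M_t|+2\,\mathbf E(|S|-y)_+\le y\,\mathbf E|M_{t'}-M_t|+C\sqrt b/K .$$
Summing over the blocks gives $\Gamma\le C\ell f_r\sqrt{1+D}$. It follows that
$$\Gamma-D/2\le C\ell^2f_r^2\le(Cr\log2K)^{2r+2}.$$
With (11), this proves (5). □

## 5. Example: Trading Against Stale Quotes

In this example, one player must quote the current date and the other trades on the error.

**Theorem 2.** *Let $K\ge1$ and $N\ge24K$.*

(a) *For every $n\ge9$, there is a problem with $n$ states, finite sets $\mathcal P_i^a$, and $\omega=2$, such that*
$$\phi_N(\Pi_K,\mathcal T)-\phi_N(\Pi,\mathcal T)\ge\frac{rN}{48K},\qquad r=\min\Big\{\Big\lfloor\frac{n-3}6\Big\rfloor,\ \lfloor\sqrt K\rfloor\Big\}.$$

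(b) *There is a problem with finite sets $\mathcal P_i^a$ and $\omega=2$ such that*
$$\phi_N(\Pi,\mathcal T)-\psi_N(\Pi,\mathcal T_K)\ge\frac{\lfloor\sqrt K\rfloor N}{48K}.$$

By part (a), no pair in $\Pi_K\times\mathcal T_K$ can improve the order $N/\sqrt K$ in (2) when $n$ is at least of order $\sqrt K$. By (4), that order is improved whenever $n=o(\sqrt K)$. For fixed $n\ge9$, part (a) shows that the power of $K$ in (5) is optimal.

**Proof.** (a) For each *position* $\beta\in\{-1,-1+1/r,\dots,1\}$, there are three states: $\beta$, $(\beta,+)$, and $(\beta,-)$. Any remaining states are absorbing and have zero costs. The initial state is $\beta=0$, and the actions are *quotes* $a\in\{0,\dots,N-1\}$.

State $\beta$ has running cost $\beta$ and terminal cost zero. After quote $a$, nature picks a position $\beta'$. The system moves to $(\beta',+)$ with probability
$$\frac12+\frac{(\beta-\beta')(N-1-a)}{4N},$$
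and otherwise to $(\beta',-)$. State $(\beta,\pm)$ has running cost $\beta\pm2N$ and terminal cost $\pm2N$, and leads to $\beta$. At all three states of position $\beta$, we have $\mathcal Bc_N-c_N=\beta$. Thus $\omega=2$.

Trades take place at even dates. A trade at date $t$ changes the running cost by $\beta'-\beta$ for $N-1-t$ stages. It also causes an expected payment of $(\beta-\beta')(N-1-a)$. Hence
$$C_N=\mathbf E\sum_{\text{trades}}(\beta'-\beta)(a-t). \tag{15}$$
The controller secures zero by quoting $a=t$, and nature secures zero by keeping its position. So $\phi_N(\Pi,\mathcal T)=0$.

Fix $\pi\in\Pi_K$ and an even integer $b$ with $N/(6K)\le b\le N/(3K)-2$. For $0\le j<3K$, let window $j$ run from $t_j=j(b+2)$ to $t_j+b$. Call it *stale for $\beta$* if $\pi$ gives the same quote in state $\beta$ at both ends. For each $\beta$, at most $K$ windows are not stale.

Nature draws $J$ uniformly from $\{0,\dots,2K-1\}$. Independently, it runs a symmetric random walk from 0 with steps $\pm1/r$, stopped at $\pm1$ or after $r^2$ steps. For $l=0,\dots,r^2-1$, it makes step $l$ in window $j=J+l$, as follows.

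- If the window is stale for the current position, nature makes an upward step at $t_j$ or a downward step at $t_j+b$. The mean contribution to (15) is $b/(2r)$.
- Otherwise, it makes either step at $t_j$. The mean contribution is zero.

Given the position before step $l$, the window is stale with probability at least $1/2$, because $J$ is independent of the walk. By Kolmogorov's inequality, the walk is still running at step $l$ with probability at least $1-l/r^2$. The expected cost is therefore at least
$$\frac b{4r}\sum_{l<r^2}\Big(1-\frac l{r^2}\Big)\ge\frac{rb}8\ge\frac{rN}{48K}.$$
Against the fixed policy $\pi$, nature faces an ordinary finite-horizon MDP. Some deterministic Markov policy $\tau\in\mathcal T$ therefore does at least as well (Puterman 1994).

(b) Take $r=\lfloor\sqrt K\rfloor$ and exchange the roles. State $\beta$ has running cost $-\beta$ and terminal cost zero, and nature sends it to any state $(\beta,a)$. There the controller picks $\beta'$, pays $-\beta'-(\beta-\beta')(N-1-a)$, and moves to $\beta'$. The terminal cost of $(\beta,a)$ is $-\max_{\beta'}(\beta-\beta')(N-1-a)$.

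The vector $\mathcal Bc_N-c_N$ equals $-\beta$ at $\beta$ and lies in $[-1,1]$ elsewhere, so $\omega=2$. The total cost is the negative of (15), with a trade at date $N-1$, if there is one, made optimally for the trader. The argument of part (a) applies with the controller as trader. □

Adding constants makes all these costs nonnegative without changing $\omega$ or the gaps.

## 6. Concluding Remarks

With time-invariant costs, the robust dynamic programming value is nearly achieved by players who seldom change their decisions, and it is nearly computed by a short chain of discounted problems. In units of $\omega$, the worst-case gap per stage with $K$ switches at each state is of order $K^{-1/2}$ for large state spaces. It is $K^{-1+o(1)}$ for each fixed $n\ge9$.

Three questions remain open. For intermediate $n$, the lower bound $n/K$ does not match our upper bounds, and we do not know whether the logarithms in (5) are needed. The examples use some costs much larger than $\omega$, so they establish sharpness in terms of $\omega$ and not of $c_{\max}$. Finally, the results do not solve the fully stationary problem, in which nature never switches.

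## Appendix A. Proof of Lemma 3

We use induction on $r$. If $r=0$, then $\zeta=0$ and there is nothing to prove. Let $r\ge1$, stop $M$ at $\zeta$, and put
$$A=\mathbf E|M_\zeta-M_0|,\qquad s_j=\mathbf P(\zeta>j).$$
The indices with $s_j\le2^{-\ell}s_0$ contribute at most $2K2^{-\ell}s_0\le\mathbf E\zeta/K$ to the variation. Divide the other indices into at most $\ell$ intervals, on each of which $2^{-m-1}s_0<s_j\le2^{-m}s_0$ for some integer $m$.

Fix one such interval $I=[\alpha,\beta)$, and let
$$D_I=\sum_{j\in I}\mathbf E\big[|M_j-X_j|;\ \zeta>j\big].$$
By Jensen's inequality and the triangle inequality, $\mathbf E|M_\beta-M_\alpha|\le2A$.

For $j\in I$, let $x_j$ be the most likely value of $X_j$ on $\{\zeta>j\}$. Call $j$ *marked* if $\zeta>j$ and $X_j=x_j$. Then
$$\mathbf P(j\text{ is marked}\mid\zeta>\alpha)\ge\frac1{2r}.$$
Let $t_1<t_2<\cdots$ be the marked times in $I$, with $t_i=\beta$ once they are exhausted. These are stopping times. Put $A_i=\mathbf E|M_{t_{i+1}}-M_{t_i}|$. We claim that
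$$\sum_{i\ge1}A_i\le8r(A+D_I). \tag{16}$$

For $j\ge\alpha$, let $U_j(x)=\mathbf E(|x-M_j|\mid\zeta>\alpha)$. This function is convex and 1-Lipschitz in $x$, and nondecreasing in $j$. Hence $U_j(M_j)$ is a submartingale.

On the event $\{t_i=j<\beta\}$, write $a=\mathbf E(|M_{t_{i+1}}-M_j|\mid\mathcal F_j)$. Apply (13) conditionally on $\mathcal F_j$, with $Z=M_{t_{i+1}}$. Take for $y$ the value at time $j$ of an independent copy of $M$ conditioned on $\{\zeta>\alpha\}$. Keep only the outcomes in which $j$ is marked for that copy, and use $|M_j-y|\le|M_j-x_j|+|y-x_j|$. Since $U_{t_{i+1}}\ge U_j$, this gives
$$\mathbf E\big(U_{t_{i+1}}(M_{t_{i+1}})\mid\mathcal F_j\big)-U_j(M_j)\ \ge\ \frac a{2r}-2|M_j-X_j|-\frac2{s_\alpha}\mathbf E\big[|M_j-X_j|;\ \zeta>j\big].$$
Now sum over $i$ and take expectations. Each $j$ is marked with probability at most $s_\alpha$, so
$$\frac1{2r}\sum_{i\ge1}A_i-4D_I\le\mathbf E\big[U_\beta(M_\beta)-U_\alpha(M_\alpha);\ \zeta>\alpha\big]\le2\,\mathbf E|M_\beta-M_\alpha|\le4A.$$
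This proves (16).

By Jensen's inequality, the single step taken at a marked time $t_i$ has expected size at most $A_i$. The other steps of $I$ form the stretches $[\alpha,t_1)$ and $[t_i+1,t_{i+1})$. The expected absolute displacements of $M$ over these stretches are at most $2A$ and $2A_i$, respectively.

Within a stretch and before $\zeta$, the variable $X_j$ avoids $x_j$, and so takes at most $r-1$ values. We may therefore apply the induction hypothesis to each stretch, stopped at $\zeta$ and conditioned on the history at its start. Apart from the terms proportional to the lengths of the stretches, the variation over $I$ is at most
$$\sum_{i\ge1}A_i+f_{r-1}\Big(2A+2\sum_{i\ge1}A_i+D_I\Big)\le26\,r f_{r-1}(A+D_I).$$

Over all intervals, the stopped stretches have total length at most $\zeta$. The omitted terms thus sum to at most $(r-1)\mathbf E\zeta/K$. Adding the at most $\ell$ intervals and the indices discarded at the start, and using $26r\ell f_{r-1}\le f_r$, proves the lemma. □

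## References

Bouchard, B., N. El Karoui, N. Touzi. 2005. Maturity randomization for stochastic control problems. *Ann. Appl. Probab.* **15**(4) 2575–2605.

Braverman, M., S. Garg, O. Zamir. 2021. Tight space complexity of the coin problem. *Proc. 62nd IEEE FOCS*.

Braverman, M., A. Rao, R. Raz, A. Yehudayoff. 2014. Pseudorandom generators for regular branching programs. *SIAM J. Comput.* **43**(3) 973–986.

Brody, J., E. Verbin. 2010. The coin problem and pseudorandomness for branching programs. *Proc. 51st IEEE FOCS*.

Carr, P. 1998. Randomization and the American put. *Rev. Financial Stud.* **11**(3) 597–626.

Chatterjee, K., R. Ibsen-Jensen. 2012. Strategy complexity of finite-horizon Markov decision processes and simple stochastic games. arXiv:1209.3617.

Crandall, M. G., T. M. Liggett. 1971. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.* **93** 265–298.

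Grand-Clément, J., M. Petrik, N. Vieille. 2023. Beyond discounted returns: Robust Markov decision processes with average and Blackwell optimality. arXiv:2312.03618.

Grand-Clément, J., N. Si, S. Wang. 2024. Dynamic programming-compatible uncertainty sets in robust Markov decision processes. arXiv:2411.08435.

Iyengar, G. 2005. Robust dynamic programming. *Math. Oper. Res.* **30**(2) 257–280.

Kobayashi, Y. 1975. Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. *J. Math. Soc. Japan* **27** 640–665.

Krasovskii, N. N., A. I. Subbotin. 1988. *Game-Theoretical Control Problems*. Springer, New York.

Li, P., Z. Zhou. 2026. Robust Markov decision processes under static model uncertainty. arXiv:2612.16353.

Li, Y. 2025. Computational hardness of static distributionally robust Markov decision processes. arXiv:2511.02224.

Li, Y., R. Wang, L. F. Yang. 2021. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633.

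Mannor, S., O. Mebel, H. Xu. 2012. Lightning does not strike twice: Robust MDPs with coupled uncertainty. arXiv:1206.4643.

Mertens, J.-F., S. Zamir. 1977. The maximal variation of a bounded martingale. *Israel J. Math.* **27** 252–276.

Nilim, A., L. El Ghaoui. 2005. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* **53**(5) 780–798.

Puterman, M. L. 1994. *Markov Decision Processes*. Wiley, New York.

Sorin, S., G. Vigeral. 2016. Operator approach to values of stochastic games with varying stage duration. *Internat. J. Game Theory* **45** 389–410.

Steinberger, J. 2013. The distinguishability of product distributions by read-once branching programs. *Proc. 28th IEEE Conf. Computational Complexity*.

Suilen, M., G. A. Pérez. 2026. The complete computational complexity of discounted robust Markov decision processes. arXiv:2612.22698.

Topkis, D. M. 1978. Minimizing a submodular function on a lattice. *Oper. Res.* **26**(2) 305–321.

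Wiesemann, W., D. Kuhn, B. Rustem. 2013. Robust Markov decision processes. *Math. Oper. Res.* **38**(1) 153–183.

Zouitine, A., D. Bertoin, P. Clavier, M. Geist, E. Rachelson. 2024. Time-constrained robust MDPs. arXiv:2406.08395.
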